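\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\title{Exact Conditions for Strictly Proper Creditworthiness Elicitation with Monotone Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender asks community members how likely each applicant is to repay, funds the best $K$ applicants above a profit threshold $c$, and observes repayment only on those loans. York, Dahleh and Parkes showed that truthful reporting can be made weakly dominant and strictly optimal in the interim. Under a liquidity constraint, their theorem needs a full-support prior and a linear aggregator with all weights below $\min(c,1-c)$. We give a necessary and sufficient condition for every monotone aggregator (with fixed tie-breaking), every $K$ and every prior. One prior-free, dominant-strategy mechanism is strictly proper whenever any mechanism is. For a known prior and a cap on the amount that rides on each repayment, we determine exactly the strongest quadratic penalty for misreporting, and attain it in dominant strategies. For known independent priors with positive densities, we also determine exactly when strict properness can hold against coalitions of $k$ recommenders who exchange outcome-independent transfers. This last guarantee cannot in general be combined with dominant strategies.
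\end{abstract}

\section{Introduction}

Many applicants for small loans have no credit record, but they do have neighbors who know them. A lender can ask these neighbors for repayment probabilities and pay them for accuracy. The difficulty is that a forecast is checked only if the loan is made. A recommender may therefore lie in order to steer funds to the borrower on whom she expects the best score.

York, Dahleh and Parkes~\cite{YDP} showed that uncertainty about the reports of others can provide strict incentives, even when lending is deterministic. Their truncated Winkler mechanism allows any monotone belief aggregator, but fails when borrowers compete for funds. Their VCG scoring mechanism handles a limit of $K$ loans among $m$ borrowers, but needs a linear aggregator. Their main theorem for this setting \cite[Theorem~6]{YDP} gives strict properness when the prior has full support and every weight is below $\min(c,1-c)$, where $c$ is the lender's profit threshold.

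In this paper we replace that sufficient condition with an exact one, and then strengthen the conclusion. Throughout, aggregators are weakly monotone and the lender makes the efficient loans, with ties broken in a fixed order. We prove three main results.
\begin{enumerate}
\item A strictly proper mechanism exists if and only if a condition that we call \emph{competitive no veto} holds (Theorem~\ref{thm:main}). In that case the \emph{guarded Brier mechanism}, which is prior-free, ex post proper and individually rational, is strictly proper. With full support, this covers medians and trimmed means of three or more reports. For a linear aggregator, full support and $K<m$, the exact condition is $\max_i w_i\le\min(1/2,1-c)$.
\item Suppose that the prior is known and that at most one unit of a recommender's pay rides on each repayment. We find the largest $\kappa$ for which every misreport can be made to cost at least $\kappa$ times its squared error, and attain it with an ex post proper mechanism (Theorem~\ref{thm:opt}). With equal weights, independent uniform beliefs and $0<c<1/2$, this optimum tends to $K/m$ as the number of recommenders grows, while VCG scoring achieves only an exponentially small $\kappa$.
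\item For known independent priors with full support and no mass on the boundary, we characterize when strict properness can hold against every coalition of at most $k$ recommenders with outcome-independent transfers (Theorem~\ref{thm:coal}). With equal weights and $c\le1/2$, coalitions of up to half the recommenders can be deterred. The mechanism is not ex post proper in general. With a linear aggregator, $K=1<m$ and $k\ge2$, no such mechanism is (Theorem~\ref{thm:imp}).
\end{enumerate}

The first two results rest on one device. We score a recommender on a borrower only if that borrower would still be funded had she reported $1$ on every competitor. She then cannot change her score on one borrower through her reports on the others. This seems wasteful, but some types really do hold belief $1$ on every competitor, and every strictly proper mechanism must give those types strict incentives. In the worst case, nothing is lost.

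Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:guard} proves the characterization and extends it to recommenders who learn from one another. Sections~\ref{sec:stake} and~\ref{sec:coal} treat bounded stakes and coalitions, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

The model, the use of interim uncertainty, and the truncation of a score at a threshold set by others' reports all come from~\cite{YDP}, who build on Winkler~\cite{Winkler}. Our first mechanism changes their choice of threshold.

Othman and Sandholm~\cite{OS} identified the incentive problem for deterministic decision rules, and Oesterheld and Conitzer~\cite{OC} study what can be elicited when an expert's recommendation is followed. Chen et al.~\cite{CKRS} obtain strict properness by randomizing the decision and weighting scores by inverse probabilities, a technique also used by Monroe and Waggoner~\cite{MW}. W\"uthrich, York and Parkes~\cite{WYP} study recommenders with an outside interest in the decision, in a model where the outcome is always observed.

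Li et al.~\cite{LHSW} optimize bounded scoring rules for observed outcomes. Theorem~\ref{thm:opt} is in the spirit of the equivalence between Bayesian and dominant-strategy implementation~\cite{MV,GGKMS}, which can fail in richer environments~\cite{Whitmeyer}. Our types are multidimensional, and what we preserve is the worst-case cost of misreporting. The construction resembles the random-price mechanism of Karni~\cite{Karni}, with others' reports supplying the randomness.

Che and Kim~\cite{CK} and Safronov~\cite{Safronov} study collusion-proof Bayesian mechanisms, and Eliaz~\cite{Eliaz} studies robustness to a bounded number of faulty agents. The new obstacle here is that a coalition affects which outcomes are observed. Our weights extend those of~\cite{CKRS} with mean-zero corrections, an idea familiar from augmented inverse-probability weighting~\cite{RRZ}. The first step in the proof of Theorem~\ref{thm:imp} parallels Schummer's analysis of bribes~\cite{Schummer}.

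\section{Preliminaries}\label{sec:prelim}

There are borrowers $M=\{1,\dots,m\}$ and recommenders $N=\{1,\dots,n\}$, with $n\ge2$. Recommender $i$ has a type $p_i\in[0,1]^m$, where $p_{iq}$ is her probability that borrower $q$ repays ($o_q=1$). She reports $\hat p_i\in[0,1]^m$. We write $\hat p_q=(\hat p_{1q},\dots,\hat p_{nq})$. Types have a prior $\D$, and $\D_{-i}$ is the marginal law of the types other than $i$'s.

The lender has a threshold $c\in[0,1)$, a limit $K\in\{1,\dots,m\}$, and Borel aggregators $B_q:[0,1]^n\to[0,1]$ that are weakly increasing in each argument. A \emph{linear} aggregator is $B_q(\hat p_q)=\sum_iw_i\hat p_{iq}$, with positive weights summing to one. Borrowers are ranked by $B_q(\hat p_q)$, with ties broken in a fixed order. The \emph{efficient allocation} has $x_q(\hat p)=1$ if $B_q(\hat p_q)>c$ and fewer than $K$ borrowers rank ahead of $q$, and $x_q(\hat p)=0$ otherwise. Thus
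\begin{equation}\label{eq:mono}
x_q\text{ is nondecreasing in each }\hat p_{jq}\text{ and nonincreasing in each }\hat p_{jq'},\ q'\ne q.
\end{equation}

\begin{definition}[Elicitation mechanism]
A \emph{mechanism} uses the efficient allocation, charges each recommender $i$ an immediate payment $t_i(\hat p)$, and pays her $s_{iq}(\hat p,o_q)$ for each funded borrower $q$. Payments are bounded Borel functions.
\end{definition}

Every mechanism in this paper is therefore efficient. Expected utility over repayment outcomes is affine in the type:
\begin{equation}\label{eq:U}
U_i(p_i,\hat p)=b_i(\hat p)+\sum_{q\in M}a_{iq}(\hat p)\,p_{iq},
\qquad
a_{iq}(\hat p)=x_q(\hat p)\,[s_{iq}(\hat p,1)-s_{iq}(\hat p,0)],
\end{equation}
where $b_i(\hat p)=\sum_qx_q(\hat p)s_{iq}(\hat p,0)-t_i(\hat p)$. The \emph{stake} of a mechanism is $\sup_{i,q,\hat p}|a_{iq}(\hat p)|$. The \emph{interim loss} from a report is
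\[
L_i(p_i,\hat p_i)=\E_{p_{-i}\sim\D_{-i}}\big[U_i(p_i,(p_i,p_{-i}))-U_i(p_i,(\hat p_i,p_{-i}))\big].
\]
As in~\cite{YDP}, this uses the marginal $\D_{-i}$. Section~\ref{sec:learn} treats conditional beliefs. We use the following properties.
\begin{itemize}
\item \emph{Weak EPIC} (ex post proper): the truth maximizes $U_i$, whatever the others report.
\item \emph{IIC}: $L_i\ge0$ always. \emph{Strict IIC} (strictly proper): $L_i(p_i,\hat p_i)>0$ whenever $\hat p_i\neq p_i$.
\item \emph{Ex post IR}: a truthful recommender has $U_i\ge0$, whatever the others report. \emph{Strong ex post IR}: her realized net payment is nonnegative for all outcomes.
\end{itemize}

We also need a standard envelope fact~\cite{Savage,Myerson}, proved in the Appendix. For a nondecreasing $g:[0,1]\to\mathbb R$, define
\[
\Lambda_g(y,r)=\int_y^r\big(g(r)-g(u)\big)\,du\ \ge0 .
\]
Note that $\Lambda_g(y,r)+\Lambda_g(r,y)=(r-y)(g(r)-g(y))$.

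\begin{lemma}\label{lem:env}
Functions $V,g:[0,1]\to\mathbb R$ satisfy $V(y)\ge V(r)+g(r)(y-r)$ for all $y,r$ if and only if $g$ is nondecreasing and $V(r)=V(0)+\int_0^rg$. In that case the slack in the inequality is $\Lambda_g(y,r)$.
\end{lemma}

\section{General Monotone Setting: The Guarded Brier Mechanism}\label{sec:guard}

Let $e_q(r)\in[0,1]^m$ have entry $r$ for borrower $q$ and entry $1$ for every other borrower. Define
\[
A_{iq}(r)=\{p_{-i}:x_q(e_q(r),p_{-i})=1\},\qquad X_{iq}(r)=\D_{-i}(A_{iq}(r)).
\]
By~\eqref{eq:mono}, the sets $A_{iq}(r)$ increase with $r$, and
\begin{equation}\label{eq:guard}
\hat p_{-i}\in A_{iq}(\hat p_{iq})\quad\Longrightarrow\quad x_q(\hat p)=1 .
\end{equation}
With the convention $\inf\emptyset=1$, let
\[
\theta_{iq}(p_{-i})=\inf\{r:p_{-i}\in A_{iq}(r)\},\qquad
\tau_{iq}=\inf\{r:X_{iq}(r)>0\}.
\]
The function $\theta_{iq}$ is Borel, because $\{\theta_{iq}<r\}$ is the union of the sets $A_{iq}(r')$ over rational $r'<r$. The same identity shows that $\PP(\theta_{iq}<r)>0$ whenever $r>\tau_{iq}$.

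\subsection{Guarded Mechanisms}

\begin{definition}[Guarded mechanism]
An \emph{admissible slope} for $i$ and $q$ is a Borel function $\sigma_{iq}(r,p_{-i})\in[-1,1]$ that is nondecreasing in $r$ and vanishes whenever $p_{-i}\notin A_{iq}(r)$. Suppressing the argument $\hat p_{-i}$, put
\[
G_{iq}(r)=\int_0^r\sigma_{iq}-\min_{z\in[0,1]}\int_0^z\sigma_{iq}.
\]
The \emph{guarded mechanism} with these slopes has no immediate payments, and
\begin{equation}\label{eq:pay}
s_{iq}(\hat p,o_q)=G_{iq}(\hat p_{iq})+\sigma_{iq}(\hat p_{iq})\,(o_q-\hat p_{iq}).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:guard}
A guarded mechanism is weak EPIC and ex post IR. Its stake is at most $1$, and each recommender's realized payment lies in $[-K,K]$. With $g_{iq}(r)=\E[\sigma_{iq}(r,p_{-i})]$, its interim loss is
\[
L_i(p_i,\hat p_i)=\sum_{q\in M}\Lambda_{g_{iq}}(p_{iq},\hat p_{iq}).
\]
\end{lemma}

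\begin{proof}
Fix $\hat p_{-i}$. If $q$ is not funded, then $\hat p_{-i}\notin A_{iq}(\hat p_{iq})$ by~\eqref{eq:guard}. So $\sigma_{iq}$ is zero on $[0,\hat p_{iq}]$ and nonnegative beyond, and~\eqref{eq:pay} is zero for both outcomes. We may therefore sum over all borrowers, funded or not:
\[
U_i(p_i,\hat p)=\sum_{q\in M}\big[G_{iq}(\hat p_{iq})+\sigma_{iq}(\hat p_{iq})(p_{iq}-\hat p_{iq})\big]
=\sum_{q\in M}\big[G_{iq}(p_{iq})-\Lambda_{\sigma_{iq}}(p_{iq},\hat p_{iq})\big].
\]
The second equality is Lemma~\ref{lem:env}. Since $\Lambda\ge0$ and $G_{iq}\ge0$, we obtain weak EPIC and ex post IR. Fubini's theorem gives the formula for $L_i$.

The stake bound follows from $|\sigma_{iq}|\le1$. The payment~\eqref{eq:pay} is at least $-1$. It is at most $G_{iq}(o_q)$, which is at most $1$ because $G_{iq}$ is $1$-Lipschitz with minimum $0$. At most $K$ such payments are made.
\end{proof}

For $\theta\in[0,1]$, define the truncated Brier score
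\[
S_\theta(r,o)=\tfrac12\big[(o-\theta)^2-(o-\max(r,\theta))^2\big].
\]
This is~\eqref{eq:pay} for the slope $(r-\theta)^+$. It is proper, and it vanishes for $r\le\theta$. The slope is strictly increasing on $[\theta,1]$, so the formula for $\Lambda$ shows that
\begin{equation}\label{eq:strict}
\text{under }S_\theta,\text{ belief }y\text{ strictly prefers the truth to any }r\ne y\text{ with }\max(y,r)>\theta .
\end{equation}

\begin{definition}[Guarded Brier mechanism]
The \emph{guarded Brier mechanism} has no immediate payments, and pays $s_{iq}(\hat p,o_q)=S_{\theta}(\hat p_{iq},o_q)$ with $\theta=\theta_{iq}(\hat p_{-i})$.
\end{definition}

The slope $(r-\theta_{iq})^+$ is admissible, since $r>\theta_{iq}(p_{-i})$ implies $p_{-i}\in A_{iq}(r)$. The mechanism does not use the prior.

Consider the example that defeats the truncated Winkler mechanism \cite[Theorem~3]{YDP}. It has $K=1$, $c=0.5$ and three equal weights. The two other recommenders report $0.7$ and $0.6$ on borrower~1, and $0.4$ and $0.4$ on borrower~2. The Winkler thresholds are $0.2$ and $0.7$, and a recommender with beliefs $(0.4,0.85)$ gains by diverting the loan to borrower~2. Our thresholds are $0.5$ and $1$. She is never scored on borrower~2, so diverting the loan gains her nothing.

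\subsection{Strict Properness of the Guarded Brier Mechanism}

We first record what the types $e_q(r)$ imply for an arbitrary mechanism.

\begin{lemma}\label{lem:edge}
In an IIC mechanism with stake at most $\beta$, let $g(r)=\E[a_{iq}(e_q(r),p_{-i})]$. Then $g$ is nondecreasing, $|g|\le\beta X_{iq}$, and $L_i(e_q(y),e_q(r))=\Lambda_g(y,r)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:U}, $a_{iq}(e_q(r),\cdot)$ vanishes outside $A_{iq}(r)$, which gives the bound. Let $V(r)$ be the truthful interim utility of type $e_q(r)$. Type $e_q(y)$ obtains $V(r)+g(r)(y-r)$ by reporting $e_q(r)$. Now apply Lemma~\ref{lem:env}.
\end{proof}

\begin{definition}[Competitive no veto]
\emph{Competitive no veto} holds if $X_{iq}(r)>0$ for all $i$, $q$ and $r\in(0,1]$. Equivalently, every $\tau_{iq}$ is zero.
\end{definition}

In words, any borrower to whom a recommender gives a positive report has some chance of a loan, however highly she rates the competitors.

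\begin{theorem}\label{thm:main}
For any weakly monotone aggregators, any $K\le m$ and any prior:
\begin{enumerate}
\item The guarded Brier mechanism is weak EPIC and ex post IR. It has $L_i(p_i,\hat p_i)>0$ whenever some $q$ has $\hat p_{iq}\ne p_{iq}$ and $\max(p_{iq},\hat p_{iq})>\tau_{iq}$.
\item Every IIC mechanism has $L_i(e_q(y),e_q(r))=0$ for all $y,r\in[0,\tau_{iq})$.
\end{enumerate}
Hence a strict IIC mechanism exists if and only if competitive no veto holds, and in that case the guarded Brier mechanism is strict IIC.
\end{theorem}

\begin{proof}
Weak EPIC and ex post IR follow from Lemma~\ref{lem:guard}. As its proof shows, the ex post loss from a misreport is a sum of nonnegative terms, one for each borrower. For $q$ as in part~1, the event $\theta_{iq}<\max(p_{iq},\hat p_{iq})$ has positive probability. On that event the term for $q$ is positive, by~\eqref{eq:strict}. This proves part~1.

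For part~2, $X_{iq}$ vanishes on $[0,\tau_{iq})$. So does the function $g$ of Lemma~\ref{lem:edge}, and hence $\Lambda_g(y,r)=0$.

If every $\tau_{iq}$ is zero, part~1 covers every misreport. If some $\tau_{iq}$ is positive, part~2 rules out strict IIC.
\end{proof}

\begin{corollary}\label{cor:lin}
Suppose that $\D$ has full support.
\begin{enumerate}
\item For a linear aggregator, a strict IIC mechanism exists if and only if
\[
\max_iw_i\le\bar w,\qquad\text{where }\ \bar w=\begin{cases}1-c&\text{if }K=m,\\ \min(1/2,\,1-c)&\text{if }K<m.\end{cases}
\]
\item Let $n\ge3$, and let each $B_q$ lie between the second-smallest and second-largest of its arguments. Then a strict IIC mechanism exists for every $K$ and $c$. This includes the median and any mean that trims both extremes.
\end{enumerate}
\end{corollary}

\begin{proof}
For part~1, let $i$ report $e_q(r)$. The largest possible value of $B_q$ is $1-w_i+w_ir$, and the smallest possible value of each other $B_{q'}$ is $w_i$. These are attained together when everyone else reports $1$ on $q$ and $0$ on the rest.

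Suppose $w_i\le\bar w$ and $r>0$. On a neighborhood of that profile we have $B_q>c$ and, if $K<m$, borrower $q$ ranks first. Full support gives $X_{iq}(r)>0$. Suppose instead that $w_i>\bar w$, and take $r>0$ small. Then either $B_q<c$ at every profile, or $K<m$ and $q$ ranks last at every profile. So $X_{iq}(r)=0$.

For part~2, with positive probability everyone other than $i$ reports above $\max(c,1/2)$ on $q$ and below $1/2$ on the rest. Then $q$ is funded whatever $i$ reports, so $X_{iq}(0)>0$.
\end{proof}

These results cover all three interim guarantees of~\cite{YDP}. Their Theorem~2 has $K=m$ and assumes $X_{iq}(0)>0$. Their Theorem~5 has $c=0$ and $\max_iw_i<1/2$, and excludes equal-shift misreports; we need no exclusion. Their Theorem~6 assumes $\max_iw_i<\min(c,1-c)$. At $c=0.1$ it needs eleven recommenders, whereas two suffice here.

\subsection{Strong Ex post IR}\label{sec:ir}

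As in \cite[Theorem~7]{YDP}, we can rescale. Multiply the payments of a guarded mechanism by $\alpha>0$, and give each recommender a fixed fee of $\alpha K$. Preferences over reports are unchanged, and each realized payment lies in $[0,2\alpha K]$. Taking $\alpha=\epsilon/(2nK)$ gives strong ex post IR with a worst-case deficit of at most $\epsilon$.

\subsection{Recommenders Who Learn from One Another}\label{sec:learn}

So far, a recommender draws no inference from the fact that a borrower is funded, and her type tells her nothing about the types of others. We now drop both assumptions.

Regard $p_i$ as a signal. If $i$ knew all the signals, she would assign probability $v_{iq}(p_{1q},\dots,p_{nq})$ to repayment by $q$, and this replaces $p_{iq}$ in~\eqref{eq:U}. Interim expectations are taken under the conditional law $\D(\cdot\mid p_i)$. Truth-telling is an \emph{ex post equilibrium} if it is optimal at every signal profile when the others are truthful.

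\begin{theorem}\label{thm:learn}
Suppose that each $v_{iq}$ is Borel, known to the lender and strictly increasing in $p_{iq}$, and that each $\D(\cdot\mid p_i)$ has the same null sets as $\D_{-i}$. There is a strict IIC mechanism in which truth-telling is an ex post equilibrium if and only if competitive no veto holds.
\end{theorem}

\begin{proof}
For sufficiency, write $v(r)=v_{iq}(r,\hat p_{-i,q})$ and $\theta=\theta_{iq}(\hat p_{-i})$, and pay $S_{v(\theta)}(v(\hat p_{iq}),o_q)$. If $q$ is unfunded, then $\hat p_{iq}\le\theta$ and this expression is zero. So utility again separates over all borrowers.

When the others are truthful, $i$'s belief about $q$ given the whole profile is $v(p_{iq})$. Since $S_{v(\theta)}$ is proper, the truth is optimal. By~\eqref{eq:strict} and strict monotonicity of $v$, a misreport on $q$ is strictly worse when $\theta<\max(p_{iq},\hat p_{iq})$. This event has positive probability under $\D_{-i}$, and hence under $\D(\cdot\mid p_i)$.

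For necessity, suppose $X_{iq}(r)=0$ with $r>0$. For almost every $p_{-i}$, borrower $q$ is unfunded under both reports $e_q(0)$ and $e_q(r)$. The types $e_q(0)$ and $e_q(r)$ hold the same beliefs about every other borrower, so they assign the same value to each of these reports. Ex post equilibrium makes both types indifferent between them. The indifference survives taking expectations, so strict IIC fails.
\end{proof}

The hypotheses hold, for example, for Bayesian recommenders when borrowers are independent and the signals about each borrower are conditionally independent given the outcome, with positive densities and strictly increasing likelihood ratios. The lender's aggregator need not be the posterior. We return to the model of Section~\ref{sec:prelim} for the rest of the paper.

\section{Bounded-Stake Setting: The Optimal Guarded Mechanism}\label{sec:stake}

Strict properness does not say how much a misreport costs. Define the \emph{strength} of a mechanism for recommender $i$ as
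\[
\kappa_i=\inf_{\hat p_i\ne p_i}\frac{L_i(p_i,\hat p_i)}{\|p_i-\hat p_i\|_2^2}.
\]
Strength scales with the payments, so we cap the stake at $1$.

\subsection{Optimal Strength}

Lemma~\ref{lem:edge} places two restrictions on interim slopes. Guarded mechanisms can realize every slope that satisfies them.

\begin{lemma}\label{lem:real}
If $g:[0,1]\to\mathbb R$ is nondecreasing and $|g|\le X_{iq}$, there is an admissible slope with $\E[\sigma_{iq}(r,p_{-i})]=g(r)$ for all $r$.
\end{lemma}

\begin{proof}
Drop the subscripts and write $\omega=p_{-i}$. Define
\[
Y(\omega)=\sup\{X(r):\omega\notin A(r)\},\qquad \sup\emptyset=0 .
\]
For $z\in[0,1]$ we have $\{Y\le z\}=\bigcap_{r:X(r)>z}A(r)$. Since the $A(r)$ are nested, this is either the whole space or a countable decreasing intersection of sets of probability above $z$. So $Y$ is Borel, and its distribution function satisfies $F(z)\ge z$ on $[0,1]$. Taking left limits gives $F(z-)\ge z$ as well.

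Let $\xi$ be uniform on $[0,1]$ and independent of $\omega$, and set
\[
T=F(Y-)+\xi\,\big(F(Y)-F(Y-)\big).
\]
For any real random variable $Y$, this \emph{distributional transform} is uniform on $[0,1]$ \cite[Proposition~2.1]{Ruschendorf}. Also $T\ge F(Y-)\ge Y$ at every $\omega$. Put $\Phi(z,\omega)=\PP_\xi(T<z)$. This function is Borel and nondecreasing in $z$, with $\Phi(0,\omega)=0$ and $\E[\Phi(z,\omega)]=z$. Define
\[
\sigma(r,\omega)=\Phi\big(\max(g(r),0),\omega\big)-\Phi\big(\max(-g(r),0),\omega\big).
\]
Then $\sigma$ lies in $[-1,1]$, is nondecreasing in $r$, and has mean $g(r)$. If $\omega\notin A(r)$, then $T\ge Y(\omega)\ge X(r)\ge|g(r)|$, so both terms vanish.
\end{proof}

The variable $\xi$ is integrated out, so the resulting mechanism is deterministic.

\begin{theorem}\label{thm:opt}
Fix any weakly monotone aggregators, any $K\le m$, and a prior known to the lender.
\begin{enumerate}
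\item For every IIC mechanism with stake at most $1$ and interim losses $L_i$, there is a guarded mechanism with interim losses
\[
L_i'(p_i,\hat p_i)=\sum_{q\in M}L_i\big(e_q(p_{iq}),e_q(\hat p_{iq})\big).
\]
\item Among IIC mechanisms with stake at most $1$, the maximum strength for recommender $i$ is
\[
\kappa_i^*=\min_{q\in M}\ \inf_{0<r\le1}\frac{X_{iq}(r)+X_{iq}(0)}{2r}.
\]
One guarded mechanism, which is therefore weak EPIC and ex post IR, attains this value for all recommenders at once.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, take the functions $g$ of Lemma~\ref{lem:edge}, realize them by Lemma~\ref{lem:real}, and apply Lemma~\ref{lem:guard}.

For the upper bound in part~2, Lemma~\ref{lem:edge} gives, for every $q$ and $r>0$,
\[
2\kappa_ir^2\le\Lambda_g(0,r)+\Lambda_g(r,0)=r\big(g(r)-g(0)\big)\le r\big(X_{iq}(r)+X_{iq}(0)\big).
\]
To attain the bound, let $g_{iq}(r)=2\kappa_i^*r-X_{iq}(0)$. Then $g_{iq}(r)\ge-X_{iq}(0)\ge-X_{iq}(r)$, and $g_{iq}(r)\le X_{iq}(r)$ by the definition of $\kappa_i^*$. Lemmas~\ref{lem:real} and~\ref{lem:guard} give a guarded mechanism with $L_i(p_i,\hat p_i)=\kappa_i^*\|p_i-\hat p_i\|_2^2$.
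\end{proof}

Part~1 reaches beyond squared error. If some mechanism with stake at most $1$ guarantees $L_i\ge\sum_qf_q(p_{iq},\hat p_{iq})$ for nonnegative functions $f_q$, then a guarded mechanism does too.

One might instead require each recommender's total realized payment to lie in $[0,1]$. The stake is then at most $1$, so the strength is at most $\kappa_i^*$. The rescaling of Section~\ref{sec:ir} attains $\kappa_i^*/(2K)$.

\subsection{Relation to the VCG Scoring Mechanism}

VCG scoring penalizes a misreport only when it changes the allocation. A guarded mechanism can penalize it even when the allocation stays the same. This matters in a large community, as the next result shows. Its proof is in the Appendix.

\begin{proposition}\label{prop:vcg}
Fix $K\le m$ and $0<c<1/2$. Let the weights be equal, let all $p_{jq}$ be independent and uniform, and let $n\to\infty$. The VCG scoring mechanism, scaled to stake $1$, has strength at most $e^{-\Omega(n)}$. In contrast, $\kappa_i^*\to K/m$, and the strength of the prior-free guarded mechanism with slopes $(2r-1)\mathbf 1\{p_{-i}\in A_{iq}(0)\}$ also tends to $K/m$.
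\end{proposition}

\section{Collusive Setting: The Reweighted Brier Mechanism}\label{sec:coal}

Recommenders from one community may coordinate their reports and compensate each other. In this section types are independent, so $\D=\bigotimes_j\D_j$.

\begin{definition}[Coalition properness]
Let $1\le k\le n$. A mechanism is \emph{strictly $k$-coalition proper} if, for every nonempty $C\subseteq N$ with $|C|\le k$, all types $p_C$ and all reports $\hat p_C\ne p_C$,
\[
\sum_{i\in C}\E_{p_{-C}}\big[U_i(p_i,(p_C,p_{-C}))\big]>\sum_{i\in C}\E_{p_{-C}}\big[U_i(p_i,(\hat p_C,p_{-C}))\big].
\]
\end{definition}

Every joint misreport then leaves some member worse off, whatever outcome-independent transfers the members exchange. Members keep their own beliefs, and bets among them on repayment are outside the definition. The case $k=1$ is strict IIC.

\subsection{Failure of Ex post Proper Mechanisms}

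\begin{theorem}\label{thm:imp}
For a linear aggregator, $K=1<m$ and any independent prior, no weak EPIC mechanism is strictly $2$-coalition proper.
\end{theorem}

\begin{proof}
Suppose that a mechanism has both properties. Fix $i$, and label two distinct borrowers $q,q'$ so that $\Delta=\sum_{j\ne i}w_j(p_{jq}-p_{jq'})$ has $\E[\Delta]\le0$.

For $j\ne i$, let $V_i(p_i,p_j)$ and $V_j(p_i,p_j)$ be the truthful utilities of $i$ and $j$, averaged over the remaining types. Hold $p_i$ fixed and move $p_j$ along a segment. By weak EPIC, $V_j$ satisfies the inequality of Lemma~\ref{lem:env} along the segment. The slope is the inner product of the segment's direction with the averaged coefficients $(a_{j1},\dots,a_{jm})$. By coalition properness, $V_i+V_j$ satisfies the inequality with the same slope. The lemma then shows that $V_i$ is constant along the segment. So $V_i(p_i,p_j)$ does not depend on $p_j$, and it equals $i$'s truthful interim utility.

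Let $V(r)$ be this utility at $p_i=e_q(r)$, and write $a(r)=a_{iq}(e_q(r),p_{-i})$. By weak EPIC, $\E[a(r)\mid p_j]$ is a subgradient of the convex function $V$ at $r$, for every $j\ne i$ and every $p_j$. Choose points $0<y<r<1$ at which $V$ is differentiable, and set $W=a(r)-a(y)$. Then
\[
\E[W\mid p_j]=V'(r)-V'(y)=:\gamma\qquad\text{for all }j\ne i .
\]
Since $\Delta$ is a sum of functions of single types, $\E[W\Delta]=\gamma\,\E[\Delta]$. Strict IIC and Lemma~\ref{lem:edge} give $\gamma>0$, so $\E[W\Delta]\le0$.

On the other hand, $W\ge0$ by weak EPIC and Lemma~\ref{lem:env}, and $W=0$ outside $A_{iq}(r)$. On $A_{iq}(r)$, borrower $q$ receives the only loan when $i$ reports $e_q(r)$, so $\Delta\ge w_i(1-r)$. Thus $\E[W\Delta]\ge\gamma w_i(1-r)>0$, a contradiction.
\end{proof}

\subsection{Strict Properness of the Reweighted Brier Mechanism}

The contradiction above used $W\ge0$. If scores may carry negative weights, the only remaining obstacle is a coalition's power to block a loan.

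\begin{definition}[Competitive no veto for coalitions]
\emph{Competitive no veto of order $k$} holds if the following is true for every $C$ with $|C|=k$, every $i\in C$, every $q$ and every $r\in(0,1]$. Borrower $q$ is funded with positive probability when $i$ reports $e_q(r)$, the rest of $C$ report $e_q(0)$, and everyone outside $C$ is truthful.
\end{definition}

\begin{theorem}\label{thm:coal}
Fix any weakly monotone aggregators and any $K\le m$. Suppose that the $\D_j$ are independent and known to the lender, have full support, and give no mass to the boundary of $[0,1]^m$. A strictly $k$-coalition proper mechanism exists if and only if competitive no veto of order $k$ holds.

In that case, for any $\epsilon>0$, the mechanism can be chosen to be strong ex post IR with worst-case deficit at most $\epsilon$. Moreover, in any coalition of at most $k$ members facing truthful outsiders, each member's expected utility is unaffected by the other members' reports.
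\end{theorem}

\begin{proof}
\textbf{(Necessity.)} Suppose that the condition fails at $C,i,q,r$. Consider two type profiles for $C$. In both, the members other than $i$ have type $e_q(0)$. Member $i$ has type $e_q(r)$ in one and $e_q(0)$ in the other. By~\eqref{eq:mono}, $q$ is almost surely unfunded when either profile is reported. By~\eqref{eq:U}, the coalition's total utility from each of these reports is then the same under both type profiles. The two profiles cannot each strictly prefer their own report.

\textbf{(Sufficiency.)} For $\eta>0$, let
\[
H_q(\eta)=\{z\in[0,1]^m: z_q>1-\eta,\ \ z_{q'}<\eta\text{ for all }q'\ne q\}.
\]
By full support, $\D_j(H_q(\eta))>0$ for every $j$.

Fix an integer $\ell\ge1$ and apply the no-veto condition with $r=2^{-\ell}$. Since the boundary has no mass, for each $C,i,q$ there is a profile of outsiders, all in the open cube, at which $q$ is funded. For small $\eta$, every report in $H_q(\eta)$ is higher on $q$, and lower on every other borrower, than each report in that profile. There are finitely many triples $(C,i,q)$, so~\eqref{eq:mono} gives one $\eta_\ell>0$ such that, for all $i$ and $q$,
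\begin{equation}\label{eq:fund}
\hat p_{iq}\ge2^{-\ell}\ \text{ and }\ \big|\{j\ne i:\hat p_j\notin H_q(\eta_\ell)\}\big|\le k-1
\quad\Longrightarrow\quad x_q(\hat p)=1 .
\end{equation}
For given $q$ and $\ell$, put $Z_j=\mathbf 1\{\hat p_j\in H_q(\eta_\ell)\}/\D_j(H_q(\eta_\ell))$, and define the signed weight
\begin{equation}\label{eq:W}
W_{iq}^\ell(\hat p_{-i})=\sum_{\substack{J\subseteq N\setminus\{i\}\\ |J|\le k-1}}\ \prod_{j\in J}(1-Z_j)\prod_{j\in N\setminus(J\cup\{i\})}Z_j .
\end{equation}
This weight is bounded and has two properties.
\begin{enumerate}
\item[(a)] \emph{If $W_{iq}^\ell\ne0$ and $\hat p_{iq}\ge2^{-\ell}$, then $q$ is funded.} Some term of~\eqref{eq:W} is nonzero, so everyone outside the corresponding set $J\cup\{i\}$ reports in $H_q(\eta_\ell)$. Now apply~\eqref{eq:fund}.
\item[(b)] \emph{If $i\in C$ and $|C|\le k$, then $\E_{p_{-C}}[W_{iq}^\ell]=1$ for every $\hat p_C$.} Without the restriction on $|J|$, the sum in~\eqref{eq:W} equals $\prod_{j\ne i}((1-Z_j)+Z_j)=1$. Each omitted set $J$ has at least $k$ members and excludes $i$, so it contains some $j\notin C$. The factor $1-Z_j$ has mean zero and is independent of the other factors. Hence each omitted term has mean zero.
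\end{enumerate}

Let $\alpha_\ell=2^{-\ell}/\max_{i,q}\sup|W_{iq}^\ell|$, which is positive and finite. The \emph{reweighted Brier mechanism} has no immediate payments, and
\[
s_{iq}(\hat p,o_q)=\sum_{\ell\ge1}\alpha_\ell\,W_{iq}^\ell(\hat p_{-i})\,S_{2^{-\ell}}(\hat p_{iq},o_q).
\]
The series converges uniformly and is bounded by $1$ in absolute value. By~(a), every term vanishes when $q$ is unfunded, so we may sum over all borrowers. By~(b), for $i\in C$ and $|C|\le k$,
\[
\E_{p_{-C}}\big[U_i(p_i,(\hat p_C,p_{-C}))\big]=\sum_{q\in M}\sum_{\ell\ge1}\alpha_\ell\,\E_{o\sim p_{iq}}\big[S_{2^{-\ell}}(\hat p_{iq},o)\big].
\]
The right side does not involve the other members' reports. Each term is maximized by the truth. If $\hat p_{iq}\ne p_{iq}$, then by~\eqref{eq:strict} the terms for $q$ with $2^{-\ell}<\max(p_{iq},\hat p_{iq})$ are strictly lower. So every member who misreports loses, and every other member is unaffected. This gives strict $k$-coalition properness.

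Realized payments lie in $[-K,K]$, so the rescaling of Section~\ref{sec:ir} gives strong ex post IR and the deficit bound.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:coal}, and with a linear aggregator, a strictly $k$-coalition proper mechanism exists if and only if the $k$ largest weights sum to at most the bound $\bar w$ of Corollary~\ref{cor:lin}.
\end{corollary}

\begin{proof}
Let $w(C)=\sum_{j\in C}w_j$. At the reports in the no-veto condition, the largest possible value of $B_q$ is $1-w(C)+w_ir$, and the smallest possible value of each other $B_{q'}$ is $w(C)$. The argument for Corollary~\ref{cor:lin} shows that the condition holds at $C$ if and only if $w(C)\le\bar w$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A liquidity-constrained lender does not need a linear aggregator to obtain strict incentives. Any monotone aggregator will do, provided that competitive no veto holds, and no mechanism succeeds without this condition. Dominant strategies cost nothing for individual recommenders, either in the range of settings covered or in the strength available at a given stake. Against coalitions the analogous condition is again exact, under the assumptions of Theorem~\ref{thm:coal}, but dominant strategies may have to be given up.

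Several questions remain open. The weights~\eqref{eq:W} can be exponentially large in $n$, so the incentives in Theorem~\ref{thm:coal} may be weak at a fixed stake, and we have not optimized them. For a cap on total payments, our bounds leave a factor of $2K$. We do not claim that truth-telling is the only equilibrium, nor that a recommender benefits from a larger weight, as she does under VCG scoring. Finally, it would be useful to combine guarded mechanisms with the outside interests studied in~\cite{WYP}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:env}}

Applying the inequality in both directions gives, for $y<r$,
\[
g(y)(r-y)\le V(r)-V(y)\le g(r)(r-y).
\]
So $g$ is nondecreasing. Summing over a partition of $[0,r]$ places $V(r)-V(0)$ between the lower and upper Riemann sums of $g$, which gives the integral formula. Conversely, that formula gives $V(y)-V(r)-g(r)(y-r)=\Lambda_g(y,r)$, which is nonnegative when $g$ is nondecreasing. \qed

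\subsection{Proof of Proposition~\ref{prop:vcg}}

Let $R_q=\sum_{j\ne i}p_{jq}$. These sums are independent and identically distributed.

VCG scoring, scaled to stake $1$, pays $o_q$ on each funded borrower, so $a_{iq}=x_q$. Let $\mathbf 0$ and $\mathbf 1$ be the constant types. By~\eqref{eq:U},
\[
2m\kappa_i\le L_i(\mathbf 0,\mathbf 1)+L_i(\mathbf 1,\mathbf 0)=\E\Big[\sum_qx_q(\mathbf 1,p_{-i})-\sum_qx_q(\mathbf 0,p_{-i})\Big].
\]
If every $R_q$ exceeds $cn$, both sums equal $K$. So the right side is at most $Km\,\PP(R_1\le cn)$. Once $(n-1)/2>cn$, Hoeffding's inequality gives
\[
\kappa_i\le\frac K2\exp\Big(-\frac{2\,((n-1)/2-cn)^2}{n-1}\Big)=e^{-\Omega(n)} .
\]

By the same tail bound and the central limit theorem, with probability tending to $1$ every $R_q$ exceeds $cn$ and every two of them differ by more than $1$. On that event the borrowers with the $K$ largest values of $R_q$ are funded, whatever $i$ reports. By symmetry, $X_{iq}(0)$ and $X_{iq}(1)$ both tend to $K/m$. The formula in Theorem~\ref{thm:opt} gives
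\[
\min_qX_{iq}(0)\le\kappa_i^*\le\min_qX_{iq}(1),
\]
so $\kappa_i^*\to K/m$.

Finally, the stated prior-free slope is admissible and has mean $(2r-1)X_{iq}(0)$. By Lemma~\ref{lem:guard}, its interim loss is $\sum_qX_{iq}(0)(p_{iq}-\hat p_{iq})^2$. Its strength is therefore $\min_qX_{iq}(0)$, which tends to $K/m$. \qed

\end{document}
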